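# Fixed-Dimensional Linear Programming on a Bounding Hierarchy Is as Easy as Checking the Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the constraints of a linear program in fixed dimension $d$ are stored in a *bounding hierarchy*: a bounded-degree tree of nested polyhedra of constant complexity, such as a $k$-d tree or an R-tree on the dual points. A proposed solution can be checked by a top-down traversal. We ask whether finding the optimum can be harder than checking it, on any one tree and for any one query. We show that a feasible linear programming query over a bounded domain can be answered deterministically, with no further preprocessing, in time proportional to the single traversal that lists the constraints tight at the answer. Earlier reductions bound the query time by the worst-case cost of a check. For $d=1$, our search algorithm yields Frederickson's bound for heap selection. As an application, for feasible queries on $n$ halfspaces in general position, we refine Chan's $O(n\log q)$ bound for $q\le n^{\alpha}$ queries to an entropy bound that can be as small as $O(n)$.

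## 1 Introduction

In fixed dimension, a linear program can be solved in linear time [Meg84], which is also the time needed to check a solution. After preprocessing, both tasks can take sublinear time. This paper asks whether the two costs then remain tied together, query by query.

Let $H$ be a set of $n$ halfspaces in $\mathbb{R}^d$, where $d$ is a constant. We consider the following *linear programming (LP) query*:

> Given a linear function $w$ and a bounded polytope $f$ of constant complexity (for example, a flat clipped to a box), find the point $x^*$ of $f\cap\bigcap H$ that minimizes $w$, with ties broken lexicographically.

LP queries have been reduced to halfspace range queries in several ways (see Table 1). Matoušek [Mat93] used parametric search. Chan [Cha96] adapted Clarkson's sampling algorithm [Cla95] and avoided the extra logarithmic factors when the range query time is polynomial. Ramos [Ram00] gave deterministic variants of that approach. Later, Chan [Cha04, CHJ22] showed that membership queries suffice under similar growth conditions.

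| method | requires | LP query time |
|---|---|---|
| [Mat93] | a parallelizable emptiness algorithm | worst-case emptiness time $\times\log^{O(1)}n$ |
| [Cha96] | reporting structures for random samples; $Q(n,k)/n^{\varepsilon}$ nondecreasing | $O(Q(n,O(\log n)))$ with high probability |
| [Cha04, CHJ22] | membership structures for a tree of subsets; $Q(n)/n^{\varepsilon}$ increasing | $O(Q(n))$ expected |
| this paper | a bounding hierarchy | $O(\text{time to check }x^*)$, deterministic |

Table 1: Reductions for LP queries. $Q$ denotes the worst-case range query time, and $k$ the output size.

All of the earlier reductions ask range queries at points other than $x^*$, so their bounds depend on the worst case of the underlying structure. That worst case can be far from the cost at $x^*$. A $k$-d tree, for instance, may need $\Omega(n)$ time to check one point and $O(\log n)$ time to check another. If a few rare constraints determine the answer, a sampling algorithm can spend all of its time on expensive points that are nowhere near $x^*$.

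For nearest neighbors this difficulty does not arise, because best-first search opens only the nodes that the answer forces it to open [HS99]. That method ranks the nodes one at a time. In a linear program, the importance of a node depends on the other nodes, and there is no such ranking. To our knowledge, it has not been asked whether LP queries admit a comparable guarantee.

We show that they do. Let $m(x)$ be the number of nodes that the traversal opens in order to check a point $x$. We give a deterministic search with the following property:

> For every feasible point $x$, the search finds a feasible point at least as good as $x$ in $O(m(x)+1)$ time, having opened at most $(d+1+\varepsilon)\,m(x)+O(1)$ nodes.

The factor $d+1$ is optimal for deterministic algorithms. It follows that a feasible LP query can be answered, and the answer certified, within a constant times the cost of listing the constraints tight at $x^*$.

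The tree may be arbitrarily unbalanced, and no growth condition is needed. On the other hand, the result concerns bounding hierarchies rather than arbitrary black boxes, and it does not change the known worst-case exponents.

Bounding the number of opened nodes is easy, by the *witness set* method from computing with uncertain data [BHKR05] (see also [GSS11]). The difficulty is the running time. For planar convex hulls of uncertain points, de Berg et al. [dBH+25] spend polylogarithmic time per retrieval. We need constant amortized time per opened node, in every fixed dimension.

For $d=1$ this already includes Frederickson's theorem that the $k$ largest keys of a max-heap can be found in $O(k)$ time [Fre93]. Kaplan et al. [KKZZ19] derived that theorem from Chazelle's soft heap [Chz00], which groups keys and treats each group pessimistically. We borrow this idea and form the groups by simplicial partitions [Mat92], in the merge-and-reduce style of [CM96]. To choose which groups to work on, we use a recursion modeled on those of Clarkson and Chan. Its subproblems change while they are being solved, so the usual argument about a fixed optimal basis is not available. We replace it with an argument based on iterated Radon points, a device used for centerpoints in [CEM+96].

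Our second result concerns a short sequence of queries without preprocessing. Chan [Cha96] showed that $q\le n^{\alpha}$ queries take $O(n\log q)$ time in total, for a constant $\alpha>0$ depending on $d$. For feasible queries and halfspaces in general position, we obtain a bound that adapts to the location of the answers, in the spirit of Afshani, Barbay, and Chan [ABC17].

Section 2 gives the model and the tools. Section 3 contains the search algorithm, and Section 4 treats the few-query case. We close with some open questions in Section 5.

## 2 Preliminaries on bounding hierarchies

We work in the real RAM. A *constraint* is an affine function $\varphi:\mathbb{R}^d\to\mathbb{R}$, representing the set $\{\varphi\le0\}$. A point $x$ *violates* $\varphi$ if $\varphi(x)>0$. We also regard $\varphi$ as a point of $\mathbb{R}^{d+1}$, through its coefficients.

A *bounding hierarchy* for $H$ is a rooted tree of degree $O(1)$ with these properties:

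- Each node $u$ stores a set $\Phi_u$ of $O(1)$ constraints. Its *region* $K_u$ is the set of points that satisfy them.
- If $u'$ is a child of $u$, then $K_u\subseteq K_{u'}$.
- Each leaf stores one constraint, and these constraints form $H$.

For example, if the dual points of $H$ are stored in a tree of nested boxes or simplices, we can let $\Phi_u$ be the vertex set of the cell of $u$.

An algorithm initially knows the root. It *opens* a node to discover its children and their constraints. We say that $x$ *violates* $u$ if $x\notin K_u$, and we put
$$m(x)=\#\{u: x\notin K_u\},\qquad \bar m(x)=\#\{u: x\notin\operatorname{int}K_u\}.$$
The usual traversal checks a point $x$ in $O(m(x)+1)$ time. For a feasible $x$, it lists the constraints of $H$ that are tight at $x$ in $O(\bar m(x)+1)$ time. If $H$ is in general position and $x$ is not on the boundary of any internal region, then $\bar m(x)\le m(x)+d$.

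Fix a query $(w,f)$. A point is *feasible* if it lies in $f\cap\bigcap H$. Write $x\prec y$ if $(w(x),x_1,\ldots,x_d)$ lexicographically precedes $(w(y),y_1,\ldots,y_d)$, and add a largest element $\infty$. The sets $\{x:x\prec y\}$ and $\{x:x\preceq y\}$ are convex.

For a finite set $A$ of constraints, $\operatorname{opt}(A)$ is the smallest point of $f$ that satisfies $A$, or $\infty$ if there is none. By Helly's theorem, $A$ has a *basis*: a subset of at most $d+1$ constraints with the same optimum. Every $x\in f$ with $x\prec\operatorname{opt}(A)$ violates a member of the basis.

**Observation 2.1** *Consider a deterministic algorithm that never outputs an infeasible point, on any hierarchy.*

*(i) It opens at least $m(y)$ nodes before it outputs $y$.*

*(ii) For every $M$, there is a feasible instance with $m(x^*)=M+1$ on which it opens more than $(d+1)M$ nodes before it outputs anything.*

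**Proof:** (i) Otherwise, take a highest unopened node $u$ that $y$ violates. Replace everything below $u$ by a leaf holding a constraint of $\Phi_u$ that $y$ violates. The algorithm behaves as before and outputs an infeasible point.

(ii) Let $f=[-d,d]^d$, $\varphi_0=x_1+\cdots+x_d$, and $\varphi_i=1-x_i$ for $1\le i\le d$. Any $d$ of these constraints can be satisfied in $f$, but not all $d+1$. Below a root with empty region, hang $d+1$ paths of $M$ internal nodes, where the nodes of path $i$ store $\varphi_i$.

When path $i$ has been opened completely, the adversary reveals the leaf $\varphi_i$. The exception is the last path to be completed, whose leaf is a constraint that is never violated. Until that moment the instance might be infeasible, so the algorithm cannot output. The optimum violates only the root and the internal nodes of the last path. □

If time is ignored, these bounds are easy to match. Take the constraints of all discovered but unopened nodes, compute their optimum $v$ and a basis, and open the internal nodes that contribute to the basis. If $v$ is finite, it is feasible. If $v\succ x$ for a feasible $x$, then one of the at most $d+1$ opened nodes is violated by $x$. So $v\preceq x$ after at most $m(x)$ rounds. Solving each round from scratch takes quadratic time overall, however.

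To reach linear time we need three standard tools. Say that an open or closed halfspace of $\mathbb{R}^{d+1}$ *splits* a set if it contains some, but not all, of the set.

**Lemma 2.2 (Partition Theorem [Mat92])** *There are constants $\beta,\gamma,\kappa>0$, depending only on $d$, with the following property. Let a multiset of at most $n$ constraints be given, and let $2\le r\le n^{\beta}$. In $O(n\log r)$ deterministic time, one can divide the multiset into classes of size at most $2n/r$ and enclose each class in a closed polytope with at most $\kappa$ vertices. The polytopes have at most $\kappa r$ vertices in total, and any halfspace splits at most $\kappa r^{1-\gamma}$ of them.*

Matoušek's statement is for $n$ points in $\mathbb{R}^D$. It gives $O(r)$ relatively open simplices, of which a hyperplane crosses $O(r^{1-1/D})$. To obtain the form above, pad the multiset to $n$ points and make them distinct with an extra coordinate. Apply the theorem with $D=d+2$, take closures, clip to a bounding box, and project back. The closed simplices split by a halfspace are all crossed by a slight translate of its boundary.

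**Lemma 2.3** *Given a set $A$ of $a$ constraints, one can find in polynomial time a subset $R$ of size $O(a^{2/3})$ such that any point satisfying $R$ violates at most $\sqrt a$ members of $A$.*

**Proof:** Enumerate the $O(a^d)$ subsets of $A$ that occur as the violated set of a point. The greedy algorithm hits all those larger than $\sqrt a$ with $O(\sqrt a\log(2a))$ elements. □

The third tool is Radon's theorem. Any $d+2$ points of $\mathbb{R}^d$ can be divided into two parts whose convex hulls have a common point, called a *Radon point*. A constraint violated by at most one of the $d+2$ points is therefore satisfied by the Radon point.

## 3 A linear-time search algorithm for LP queries

Our main theorem is the following. Its constants depend on $d$, on $\varepsilon$, and on the bounds for the degree and for $|\Phi_u|$.

**Theorem 3.1** *Fix $\varepsilon>0$. There is a deterministic algorithm that, given a bounding hierarchy and an LP query, outputs a stream of feasible points with the following property. For every feasible $x$, some $y\preceq x$ is output within $O(m(x)+1)$ time and after at most $(d+1+\varepsilon)\,m(x)+O(1)$ openings.*

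**Proof:** We imitate the quadratic algorithm of Section 2, with two changes. Old constraints are merged into a few pessimistic summaries, and each round looks at only $O(1)$ constraints and summaries.

Below each leaf, imagine an infinite path of copies of that leaf. Then every node can be opened, and $m(x)$ is unchanged for feasible $x$.

Let $r$ be a large integer constant and let $b$ be a much larger one. Put $s_j=b^{j^2}$ for $j\ge0$. The algorithm proceeds in *steps*, and $t$ denotes the number of steps made so far.

**The pool.** We keep a queue of nodes to be opened and a *pool* $D_0,D_1,\ldots$ of *items*. An item is a constraint together with a *rank* and a counter, initially zero. It is *live* until it is killed. The set $D_j$ holds items of rank $j$.

When a node $u$ is discovered, each constraint of $\Phi_u$ enters $D_0$ as an item of rank 0, called a *token* of $u$. A discovered node is *waiting* until it is put in the queue. Initially the root is waiting and the queue is empty.

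Whenever $t$ becomes a multiple of $s_j^2$, with $j\ge1$, we *compress* $D_{j-1}$ as follows. Apply Lemma 2.2 to $D_{j-1}$ with parameter $r^j$. Each vertex of each polytope becomes a new item of $D_j$ and receives its own list of the members of that polytope's class. Then $D_{j-1}$ is emptied.

Enlarge $\kappa$ so that $|D_0|$ never exceeds $\kappa s_1^2$. Then for all $j\ge0$,
$$|D_j|\le n_j:=\kappa r^j s_{j+1}^2/s_j^2=\kappa r^jb^{4j+2}.$$
We use $n_{j-1}$ as the value of $n$ in the lemma. The condition $r^j\le n_{j-1}^{\beta}$ holds once $b^{2\beta}\ge r$.

The next procedure takes a live item of rank $j$ and tries to queue $2^j$ of the nodes that it summarizes.

**Algorithm Drain($\varphi$)**

1. if $\varphi$ is a token, then kill all tokens of its node, put the node in the queue, and return
2. repeat twice:
3. &emsp;delete dead items from the front of the list of $\varphi$
4. &emsp;if the list is empty, then kill $\varphi$ and return
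5. &emsp;Drain(first item on the list)

A step receives a subset $A$ of the pool. It is an *opening step* if the queue is nonempty, and an *LP step* otherwise.

**Algorithm Step($A$)**

1. if the queue is nonempty, then remove a node from it, open that node, and set $v\leftarrow\infty$
2. else
3. &emsp;$v\leftarrow\operatorname{opt}(A)$
4. &emsp;for each item $\varphi$ in a basis of $A$ do
5. &emsp;&emsp;*charge* $\varphi$, that is, increment its counter
6. &emsp;&emsp;if $\varphi$ is live and its counter equals $2^{\operatorname{rank}(\varphi)}$, then reset the counter and call Drain($\varphi$)
7. $t\leftarrow t+1$
8. for each $j\ge0$ with $s_j\mid t$, delete the dead items from $D_j$
9. for each $j\ge1$ with $s_j^2\mid t$, in increasing order, compress $D_{j-1}$
10. return $v$

We call $v$ the *value* of the step. Note that $D_j$ changes only in steps that make $t$ a multiple of $s_j$.

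**The recursion.** The sets $A$ are chosen by the next procedure, which makes exactly $s_i$ steps. It is called when $s_i\mid t$, with $D_i\subseteq A\subseteq D_i\cup D_{i+1}\cup\cdots$. In particular, the items of $A$ stay in the pool until the end of its last step.

**Algorithm Search($i,A$)**

1. if $i=0$ then return Step($A$)
2. $R\leftarrow$ the subset of $A$ given by Lemma 2.3
3. for $p=1,\ldots,s_i/s_{i-1}$ do
4. &emsp;$y_p\leftarrow$ Search($i-1,\ R\cup D_{i-1}$)
5. &emsp;if $y_p\ne\infty$, then add to $R$ the items of $A$ that $y_p$ violates
6. if fewer than $d+2$ of the $y_p$ are finite, then return $\infty$
7. return a Radon point of the $d+2$ smallest $y_p$

The main loop repeatedly calls Search($\ell,D_\ell$) and outputs the result if it is finite. Here $\ell$ is the largest index with $s_\ell^2\le t$, and $\ell=0$ when $t=0$. Since $s_{\ell+1}^2$ is a multiple of both $s_\ell$ and $s_{\ell+1}$, the counter $t$ lands on it exactly. So the condition $s_\ell\mid t$ always holds.

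**Proof of Correctness.** A node has *level* 0 when it is discovered. While it is waiting, its level rises from $j-1$ to $j$ when $D_{j-1}$ is compressed. A queued node has level 0.

An undiscovered node $z$ takes the level of its deepest discovered ancestor $u$. Note that $u$ is unopened and that $K_u\subseteq K_z$.

*Claim 1. If $u$ is waiting and has level $j$, then every point that satisfies $D_j$ lies in $K_u$.*

The tokens of $u$ are live, and a live item leaves the pool only by compression. A compressed item is a convex combination of the vertices of its polytope. It is on the list of each of these vertices, so none of them is killed while it is live. By induction on $j$, each token of $u$ is a convex combination of live items of $D_j$. This proves the claim.

*Claim 2. Suppose that Search($i,A$) returns $y$.*

*(a) At most $(2(d+1)/b)\,s_i$ of its steps have a value $\prec y$.*

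*(b) If $y\ne\infty$, then $y$ lies in $f$ and satisfies $A$.*

*(c) If $y\neq\infty$, then $y\in K_z$ for every node $z$ that has level at most $i$ at the start of the call and is still unopened at its end.*

We use induction on $i$. For $i=0$, parts (a) and (b) are immediate. If $y$ is finite, the queue was empty, and (c) follows from Claim 1. Now let $i\ge1$.

(a) By convexity, a Radon point is $\preceq$ the largest of the $d+2$ points that define it. So, whether or not $y$ is finite, at most $d+1$ of the $b^{2i-1}$ subcalls have $y_p\prec y$. In every other subcall, a step with value $\prec y$ also has value $\prec y_p$. The fraction of such steps therefore exceeds the bound for $i-1$ by at most $(d+1)/b^{2i-1}$. These terms sum to at most $2(d+1)/b$.

(b) An item of $A$ that is violated by $y_p$ joins $R$. By induction, it is satisfied by every later finite $y_{p'}$. Thus each item of $A$ is violated by at most one of the points, and the Radon point satisfies it. The Radon point lies in $f$ by convexity.

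(c) If $z$ has level exactly $i$ at the start, apply (b) and Claim 1, using $D_i\subseteq A$. Suppose instead that its level is less than $i$. The set $D_{i-1}$ cannot be compressed before the last step of the call, so $z$ has level at most $i-1$ at the start of every subcall. By induction, every finite $y_p$ lies in $K_z$, and so does the Radon point. This proves the claim.

When the main loop calls Search($\ell,D_\ell$), no level exceeds $\ell$, because $t<s_{\ell+1}^2$. By (c), *an output point violates only nodes that have been opened*. Every leaf has an unopened copy, so every output point is feasible.

**Analysis of Query Time.** We first bound the time per step. Choose a constant $B$ with $s_i/s_{i-1}\le B^i$ and $n_{i-1}\le B^i$ for all $i\ge1$.

Suppose that $|A|\le a$ in a call Search($i,A$), where $a\ge1$. Each finite $y_p$ satisfies the subset from line 2, so line 5 adds at most $\sqrt a$ items. Every subcall therefore receives at most $cB^ia^{2/3}$ items, for a constant $c\ge 1$. Put $C=(cB)^3$. Then $a= C^{i+3}$ gives $cB^ia^{2/3}\le C^{i+2}$, and the calls from the main loop have $|D_\ell|\le C^{\ell+3}$. Hence $|A|\le C^{i+3}$ in every call.

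In particular, Step solves a linear program of constant size, and Search($i,A$) spends $2^{O(i)}$ time outside its subcalls. Cleaning $D_i$ and compressing $D_{i-1}$ also take $2^{O(i)}$ time. Each of these operations occurs at most once per $s_i=b^{i^2}$ steps.

A call to Drain from Step on an item of rank $j$ follows $2^j$ charges. It takes $O(2^j)$ time, apart from list deletions, which are paid for by the compression that built the lists. Since $\sum_i2^{O(i)}/b^{i^2}$ converges, the total time is $O(t)$ after each iteration of the main loop.

It remains to bound the number of steps. Fix a feasible point $x$. Call an LP step *useful* if it charges an item that $x$ violates.

*Claim 3. For any fixed $\delta>0$, if $r$ and then $b$ are large enough, at most $m(x)+\delta t$ of the first $t$ steps are useful.*

The tokens *below* a class are those reached from it by descending through lists, as the lists were when first built. A class formed in the compression of $D_{j-1}$ has at most $2n_{j-1}/r^j=(2\kappa/r)\,s_j^2/s_{j-1}^2$ members. So at most $(2\kappa/r)^js_j^2$ tokens are below it.

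Call a node *corrupt* if one of its tokens is below a class whose polytope is split by the halfspace $\{\varphi:\varphi(x)>0\}$. The set $D_{j-1}$ is compressed at most $t/s_j^2$ times, and each time at most $\kappa r^{j(1-\gamma)}$ polytopes are split. The number of corrupt nodes is therefore at most
$$\kappa t\sum_{j\ge1}(2\kappa r^{-\gamma})^j.\tag{1}$$

If $x$ violates a vertex of an unsplit polytope, it violates every member of that class. Consequently, if Drain is called on an item that $x$ violates, every node that it queues is violated by $x$ or is corrupt.

A call to Drain on an item of rank $j\ge1$ either makes two calls at rank $j-1$ or kills its item. By induction on $j$, such a call satisfies
$$2^j\le\#\{\text{nodes queued in the call}\}+\sum_{\psi}2^{\operatorname{rank}(\psi)},\tag{2}$$
where $\psi$ ranges over the items of positive rank killed in the call.

Now assign each useful step to one charged item that $x$ violates. If this item is a token, its node is violated by $x$ and is queued during that step, directly from $D_0$.

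If the item has rank $j\ge1$, its charges are of three kinds:

- groups of $2^j$ charges, each followed by a call to Drain;
- fewer than $2^j$ charges left on its counter;
- at most $s_j$ charges between its death and its deletion from $D_j$.

We bound the first kind by (2). Each node is queued only once, and each item is killed only once. Also, at most $\kappa r^jt/s_j^2$ items of rank $j\ge1$ are created. So the number of useful steps is at most $m(x)$, plus (1), plus
$$\sum_{j\ge1}\frac{\kappa r^jt}{s_j^2}\,(2^j+2^j+s_j)\le3\kappa t\sum_{j\ge1}(r/b)^j.\tag{3}$$
Choose $r$ so that (1) is at most $\delta t/2$, and then $b$ so that (3) is at most $\delta t/2$. This proves the claim.

Take $b$ also so large that $2(d+1)/b\le\delta$. Consider the start of an iteration of the main loop, and suppose that all earlier iterations returned results $\succ x$. Let $L$ of the $t$ steps so far be LP steps.

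Drain queues at most $2^j$ nodes at rank $j$, so the number of openings is at most the number of charges, which is at most $(d+1)L$. Hence $t\le(d+2)L$.

By Claim 2(a), all but $\delta t$ steps have a value $\succ x$. An LP step with such a value is useful, since $x$ violates a member of its basis. Claim 3 now gives
$$L\le m(x)+2\delta t\le m(x)+2\delta(d+2)L.$$
For small enough $\delta$, we get $(d+1)L\le(d+1+\varepsilon/2)\,m(x)$ and $t=O(m(x))$.

There is thus a last such iteration, and it returns a point $y\preceq x$. It makes $s_\ell\le\max\{1,\sqrt t\}$ further steps, which is at most $(\varepsilon/2)\,m(x)+O(1)$. The theorem follows. □

By Observation 2.1(ii), the constant $d+1$ cannot be lowered. To answer a query exactly, we only have to add a stopping rule.

**Corollary 3.2** *Given a bounding hierarchy, a feasible LP query with answer $x^*$ can be answered in $O(\bar m(x^*)+1)$ deterministic time.*

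**Proof:** Run the algorithm of Theorem 3.1. After each iteration of the main loop in which $t$ passes a power of two, test the best point $y$ output so far, if there is one. To do so, traverse the nodes with $y\notin\operatorname{int}K_u$, giving up after $t$ of them. If the traversal finishes, it yields the set $G$ of constraints of $H$ that are tight at $y$. Compute $\operatorname{opt}(G)$ in $O(t)$ time [Meg84], and stop if it equals $y$.

If $\operatorname{opt}(G)=y$, then clearly $y=x^*$. Conversely, suppose that $y=x^*$ and that $\operatorname{opt}(G)\prec y$. Moving slightly from $y$ toward $\operatorname{opt}(G)$ would give a smaller feasible point, which is impossible.

The tests take $O(t)$ time in total. One of them succeeds by the time $t$ reaches a suitable constant multiple of $\bar m(x^*)+1$. □

**Remarks:**

1. The hierarchy is only read, so any method of updating it also supports LP queries. Several independently built hierarchies can be joined under a binary tree of nodes with empty regions. A query on their union then costs the sum of the costs of checking $x^*$ in each.

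2. Infeasible queries can be handled when the cells are nested in the dual, that is, when $\Phi_{u'}\subseteq\operatorname{conv}\Phi_u$ for each child $u'$ of $u$. Add a variable $\lambda\ge0$, bounded above using the root's constraints. Replace each $\varphi(x)$ by $\varphi(x)-\lambda$, and minimize $\lambda$ before $w$. The cost is that of checking the least infeasible point.

3. The proofs also work for a convex function $w$, provided that subproblems can be solved in linear time. This covers the smallest enclosing ball [CM96]. After the usual lifting, a ball contains a box exactly when it satisfies one linear constraint for each corner. So, in a bounded-degree tree of nested boxes, the smallest enclosing ball can be found in time proportional to the number of boxes not contained in its interior.

   For example, store $n-2$ generic points of the unit circle and the points $(\pm10,0)$ in a balanced tree of bounding boxes. We need $O(\log n)$ time. A sample that misses the two outliers typically proposes the unit disk, and checking that disk takes $\Omega(n)$ time.

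4. Given a max-heap with distinct keys in an interval $f$, let $K_u=\{x\ge\operatorname{key}(u)\}$, attach leaves that are never violated, and minimize $x$. The $k$-th largest key $x$ has $m(x)<k$. Within $O(k)$ time we output some $y\le x$, and by then every node with key greater than $y$ has been opened. Ordinary selection among the discovered keys recovers Frederickson's bound [Fre93].

## 4 An entropy bound for the few-query case

We now suppose that $H$ has not been preprocessed and that $q$ feasible queries arrive one at a time. We assume that no point lies on more than $d$ bounding hyperplanes of $H$. Since Corollary 3.2 allows unbalanced trees, we can represent the cost of *building* a node by a long path. The search then builds, up to a constant factor in time, only what is needed to check the answers.

Call a subset $G\subseteq H$ *safe* if it is a singleton, or if some simplex contains all $q$ answers and lies in the interior of every halfspace of $G$. Following [ABC17], let $\mathcal H$ be the minimum of
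$$\sum_G\frac{|G|}{n}\log\frac{n}{|G|}$$
over all partitions of $H$ into safe subsets. The algorithm knows neither $\mathcal H$ nor the partition.

**Theorem 4.1** *There is a constant $\alpha>0$, depending on $d$, such that any online sequence of $q\le n^{\alpha}$ feasible LP queries on $n$ halfspaces in general position can be answered in $O(n\min\{\log(q+1),\ \mathcal H+1\})$ deterministic time.*

**Proof:** We define a partition tree on $H\subseteq\mathbb{R}^{d+1}$. An internal node $u$ has $n_u$ constraints and a closed simplex $\Delta_u$ containing them, and $\Phi_u$ is the vertex set of $\Delta_u$.

If $n_u$ is below a suitable constant, the children of $u$ are leaves. Otherwise, apply Lemma 2.2 with a large constant parameter $\rho$. Clip each polytope to $\Delta_u$, triangulate it, and distribute its class among the resulting simplices. The nonempty ones become the children of $u$. Building the children takes $O(n_u)$ time.

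A halfspace splits $O(\rho^{1-\gamma})\le\rho/4$ children of any node, and it splits a child only if it splits the parent. An internal node of depth $i$ holds at most $n(2/\rho)^i$ constraints. So, for any halfspace,
$$\text{the split nodes of depth }i\text{ hold at most }n2^{-i}\text{ constraints in total.}\tag{4}$$
Moreover, there are $O(n^{1-\alpha})$ split nodes in all, where $1-\alpha=\log(\rho/4)/\log(\rho/2)$.

For a feasible $x$, let $T(x)$ be the set of internal nodes with $x\notin\operatorname{int}K_u$. Such a node is either split by $\{\varphi:\varphi(x)\ge0\}$ or holds only constraints that are tight at $x$. Therefore $|T(x)|=O(n^{1-\alpha})$, and the nodes of depth $i$ in $T(x)$ hold at most $n2^{-i}+d$ constraints.

We build the tree on demand. During a query, an internal node $u$ whose children were unbuilt at the start of that query is presented as a path of $n_u$ copies of itself. Its children are built when the last copy is opened, so the openings along the path pay for the construction.

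By Corollary 3.2, a query with answer $x$ costs $O(|T(x)|+1)$, plus $O(n_u)$ for each previously unbuilt $u\in T(x)$. The final test builds all of these nodes. Let $T$ be the union of the sets $T(x)$ over the $q$ answers. The total time is
$$O\Big(n+qn^{1-\alpha}+\sum_{u\in T}n_u\Big).$$

We bound the sum in two ways. First, depth $i$ contributes at most $\min\{n,\ q(n2^{-i}+d)\}$, and there are $O(\log n)$ depths. This gives $O(n\log(q+1))$.

Second, we compare with an arbitrary safe partition, as in [ABC17]. Let $G$ be a safe set with simplex $\sigma$, and let $u\in T$ hold a constraint of $G$. That constraint is negative at every vertex of $\sigma$. On the other hand, some $\psi\in\Delta_u$ is nonnegative at one of the answers, and hence at some vertex $p$ of $\sigma$. So $\Delta_u$ is split by one of the at most $d+1$ halfspaces $\{\varphi:\varphi(p)\ge0\}$.

By (4), the members of $G$ contribute at most $\min\{|G|,\ (d+1)n2^{-i}\}$ at depth $i$. Over all depths, this is $O(|G|\log(2n/|G|))$. The same bound holds for a singleton, because the tree has depth $O(\log n)$. Summing over $G$ gives $O(n(\mathcal H+1))$. □

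For example, suppose that the answers lie in a simplex that is interior to all but $O(n/\log n)$ of the halfspaces. Then even $n^{\alpha}$ queries take $O(n)$ time in total, although the simplex is not known in advance.

## 5 Discussion

We have shown that, on a bounding hierarchy, a feasible LP query costs no more than a constant times the traversal that certifies its answer. A tree designed for the range queries at the likely answers is thus automatically good for optimization, however badly it behaves elsewhere. The constants in Theorem 3.1 are very large, and the simple algorithm of Section 2 is the more realistic choice for small searches.

The linear-time bound uses two properties of the hierarchy. The regions must be nested, and they must be polyhedra of constant complexity so that Lemma 2.2 can summarize their constraints. We do not know whether the bound extends to curved regions, as in ball trees, or to search structures that are directed acyclic graphs. The simple algorithm does bound the number of openings for trees of arbitrary nested closed convex regions.

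We also leave open how far randomization can reduce the factor $d+1$, and whether the bound of Theorem 4.1 is instance-optimal in the order-oblivious sense of [ABC17].
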